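# Near-Optimal Regret for Online Prediction from Quantum Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the data are quantum. The $N$ experts are two-outcome measurements, and in each of $T$ rounds the learner must predict a label from a single copy of an unknown state. Following one expert can destroy the information needed to evaluate the others, and the best regret bound we know of is the bandit rate $O(\sqrt{NT})$. We give a learner with regret $O(\sqrt T\log^{4.5}(NT))$ against oblivious adversaries, in every dimension. This matches the classical rate up to logarithmic factors. The learner adapts a technique from private online learning: it holds one hidden random expert and replaces it only when a noisy threshold test fires. We also prove two lower bounds. Without quantum memory, the bandit rate is optimal. Even with quantum memory, a learner can be forced to make $\Omega(T^{1/4})$ mistakes when one of $N=T^2$ experts is perfect, so the halving bound has no quantum analogue.

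## 1 Introduction

We consider online classification of quantum states. In round $t$, a learner receives one copy of a state $\rho_t$, announces a label $\hat y_t\in\{\pm1\}$, and is then told the true label $y_t$. It competes with $N$ known measurements, such as candidate decoders for a channel or settings of a quantum classifier. Its regret is its expected number of mistakes minus that of the best measurement in hindsight.

For classical data, the optimal regret is $\Theta(\sqrt{T\log N})$. If some expert is perfect, the halving algorithm makes at most $\log_2N$ mistakes [LW94, CFH+97]. Both algorithms evaluate every expert on every example, and quantum data obstruct this in two ways. Incompatible measurements cannot all be applied to one copy. Moreover, the prediction disturbs that copy before its label is known.

The first obstacle has been studied in batch learning. Early bounds depend on how many jointly measurable groups the class splits into [HPS21]. Fanizza, Quek and Rosati [FQR24] then showed that $\mathrm{polylog}(N)$ examples suffice. In that setting the training copies arrive labelled and undisturbed.

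For the online problem, we know of nothing better than treating the experts as bandit arms, which gives regret $O(\sqrt{NT})$ [ACFS02, AB09]. This is vacuous once $N\ge T$. It leaves open whether the basic theorem of online learning, that a large class costs only logarithmically, holds for quantum data.

We answer this with an idea that Asi, Feldman, Koren and Talwar [AFKT23] developed for differential privacy. Their learner holds one randomly drawn expert, which an oblivious adversary cannot identify. It switches only when a noisy test finds that this expert's accumulated loss has crossed a threshold, and a potential function bounds the number of switches. A quantum learner also has only coarse access to accumulated losses. We use the link between switches and potential in the opposite direction: growth of the potential forces switches, and we arrange for each switch to earn the learner a profit.

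### 1.1 Contributions

- **Near-optimal regret.** We obtain regret $O(\sqrt T\log^{4.5}(NT))$ with no assumption on the states, the measurements or the dimension (Theorem 1). The result is information-theoretic, and we do not claim an efficient implementation.

- **A prediction that preserves feedback.** We implement the weighted vote of the experts so that the leftover state still admits an unbiased estimate of any one expert's advantage. The weighted average of the second moments is at most one (Lemma 3.1).

- **No halving bound.** With a perfect expert among $N=T^2$, any learner can be forced to make $\Omega(T^{1/4})$ mistakes (Theorem 2).

- **Quantum memory is necessary.** A learner that keeps only classical data between rounds has regret $\Omega(\min\{T,\sqrt{NT}\})$ (Theorem 3).

| | From classical results | This work |
|---|---|---|
| Regret | $O(\sqrt{NT})$ and $\Omega(\sqrt{T\log N})$ | $O(\sqrt T\log^{4.5}(NT))$ |
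| Mistakes with a perfect expert, $N=T^2$ | $\Omega(\log T)$ | $\Omega(T^{1/4})$ |
| Regret with classical memory, $N\le T$ | $O(\sqrt{NT})$ | $\Omega(\sqrt{NT})$ |

*Table 1: Bounds for prediction from quantum experts with one copy per round.*

### 1.2 Related work

In online learning of quantum states [ACH+18], the learner predicts acceptance probabilities from classical feedback. Mohan and Tewari [MT23] learn classical hypothesis classes from quantum examples. In quantum bandits [LHT22], each copy of a fixed state is measured by one of the arms. None of these works asks the learner to preserve a copy while classifying it.

Shadow tomography [Aar18, BO21] estimates many observables from few copies, and Aaronson and Rothblum [AR19] connected it to privacy. We need a dimension-free version for non-identical states, which we prove as Lemma 4.1. Its method, repeating the pretty good measurement under successive posteriors and then applying the minimax theorem, is not ours. We recall it from a 2026 preprint [JHL26], which we cite from memory.

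On the classical side, our rule for redrawing the held expert is a variant of the shrinking dartboard [GVW10]. Our monitor uses the binary tree from private counting [DNPR10, CSS11]. Recent work on private experts gives small-loss bounds [LY26] and near-optimal regret while subscribing to few experts [Sub26]. The latter is close in spirit to the classical part of our algorithm. We use no result from either.

## 2 Preliminaries

An oblivious adversary fixes, for each $t\in[T]$, a state $\rho_t$ on a finite-dimensional space, a label $y_t\in\{\pm1\}$, and Hermitian operators $A_{t,1},\dots,A_{t,N}$ of norm at most one. Expert $j$ is the measurement $(I\pm A_{t,j})/2$. A fixed hypothesis class is the case in which these operators do not depend on $t$. We assume $N,T\ge2$.

In round $t$, the learner receives descriptions of the operators $A_{t,j}$, which we call the *advice*, and one copy of $\rho_t$. It may act jointly on this copy and its quantum memory. It outputs a classical bit $\hat y_t$ and then sees $y_t$.

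The *gain* of expert $j$ is $g_t(j)=y_t\operatorname{tr}(\rho_tA_{t,j})$, so this expert errs with probability $(1-g_t(j))/2$. The regret is therefore

$$\mathrm{Reg}_T=\frac12\Big(\max_j\sum_{t}g_t(j)-\mathbb E\sum_t y_t\hat y_t\Big).$$

A sequence is *realizable* if some expert has error probability zero in every round.

### 2.1 Background on measurement and concentration

We use two known inequalities, both proved in Appendix A.

**The pretty good measurement.** Let $\theta$ have a prior $\pi$ on a finite set, suppose we hold the state $\tau_\theta$, and put $\sigma=\sum_\theta\pi_\theta\tau_\theta$. The pretty good measurement has elements $\sigma^{-1/2}\pi_\theta\tau_\theta\sigma^{-1/2}$ on the support of $\sigma$. Let $\pi'$ be the posterior given its outcome.

**Lemma 2.1** (see [BK02, MLW25]). *For every real function $f$, and every estimate $\hat f$ obtained by any measurement of $\tau_\theta$,*
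$$\mathbb E\operatorname{Var}_{\pi'}(f)\le2\,\mathbb E(\hat f-f(\theta))^2.$$

**Martingales.** We use the following form of Freedman's inequality.

**Lemma 2.2.** *Let $\xi_t$ be martingale differences with conditional variances $\sigma_t^2$. Fix $x>0$ such that $x|\xi_t|\le1$ always. Then $|\sum_t\xi_t|\le x\sum_t\sigma_t^2+r/x$ with probability at least $1-2e^{-r}$.*

## 3 Near-optimal regret for prediction from quantum experts

The learner divides the rounds at random into two kinds. In a *storage round*, it predicts by a weighted vote and hands the leftover state to a monitor. The monitor estimates each expert's accumulated advantage over the vote to within $\widetilde O(\sqrt T)$. Since these estimates are coarse, the weights move rarely and lag behind the data.

The *play rounds* pay for this lag. In them, the learner holds one hidden random expert and bets that this expert's recent trend will continue. When the monitor finds that the expert has moved far in either direction, the bet has made a profit and the expert is released.

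**Theorem 1.** *Against every oblivious adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O\big(\sqrt T\,\log^{3/2}(T)\,\log^2(NT)\,\log N\big).$$

The theorem extends to any infinite class that has a $1/T$-net of size $N$ in operator norm, because passing to the net changes the total gain by at most one.

We use the parameters
$$L=\lfloor\log_2T\rfloor+1,\qquad r=\lceil\log_2(256NT^3)\rceil,\qquad\gamma=1280\,r^2\sqrt{L/T},$$
$$\alpha=L\gamma T,\qquad c=2^{-13},\qquad\Lambda=\alpha/c.$$
The claimed bound is $O(\alpha\log N)$. It is trivial if $\gamma>1$, so assume $\gamma\le1$. The algorithm has two subroutines, whose guarantees are proved in Section 4.

**The vote.** For a distribution $p$ on the experts, let
$$\bar A=\sum_jp_jA_j,\qquad M=(1-\gamma)\bar A,\qquad P_\pm=(I\pm M)/2.$$
The procedure $\mathsf{Vote}(p)$ measures with Kraus operators $\sqrt{P_\pm}$ and announces the outcome, whose mean is $\operatorname{tr}(\rho M)$. It leaves the state
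$$\tau=\sum_\pm|\pm\rangle\langle\pm|\otimes\sqrt{P_\pm}\,\rho\sqrt{P_\pm}.$$

**Lemma 3.1.** *There are observables $X_1,\dots,X_N$ of norm at most $4/\gamma$, not depending on $\rho$, such that for every $\rho$,*
$$\operatorname{tr}(\tau X_j)=\operatorname{tr}\big(\rho(A_j-\bar A)\big)\quad\text{and}\quad\sum_jp_j\operatorname{tr}(\tau X_j^2)\le1.$$

**The monitor.** The *record* consists of the fair coins that choose the kind of each round, together with the monitor's own coins and measurement outcomes. Suppose each $p_t$ is determined by the record before round $t$. Let $\tau_t$ and $X_{t,j}$ be the state and observables associated with $\mathsf{Vote}(p_t)$, whether or not it is run. Define
$$d_t(j)=g_t(j)-\langle p_t,g_t\rangle\in[-2,2],\qquad v_t(j)=\operatorname{tr}(\tau_tX_{t,j}^2).$$
For an interval $I$, let $D_I(j)$ and $V_I(j)$ be the sums of $d_t(j)$ and $v_t(j)$ over $I$. Let $S_I(j)$ be the sum of $d_t(j)$ over the play rounds of $I$.

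**Lemma 3.2.** *There is a monitor that, after each round $t$, reports either a number $\widehat D_I(j)$ or the symbol $\bot$ for every expert $j$ and interval $I$ ending at $t$. With probability at least $1-1/T$, the record is* good, *meaning that for all $j$ and $I$:*

1. *a numerical report satisfies $|\widehat D_I(j)-D_I(j)|\le\alpha/4$;*
2. *a report of $\bot$ implies $V_I(j)\ge T$;*
3. *$|S_I(j)-D_I(j)/2|\le\alpha/4$.*

The algorithm divides each expert's timeline into intervals called *runs*. The expert's weight is constant during a run, and we call it the weight of the run.

> **Algorithm 1: A hidden expert with a quantum monitor**
>
> Set $w_j=1/N$ and begin a run for every expert. No run is held. For $t=1,\dots,T$:
>
> 1. Set $p_t=w/\sum_jw_j$.
> 2. If no run is held, set $\widehat S=0$ and let $W_{\rm old}$ be the total weight of the open runs that began before round $t$. Select at most one run to hold, choosing each run of weight $w$ that begins at $t$ with probability $w/(2-W_{\rm old})$.
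> 3. Flip a fair coin.
>    - *Storage round.* Predict with $\mathsf{Vote}(p_t)$ and give $\tau_t$ to the monitor.
>    - *Play round, no run held.* Predict by measuring an expert drawn from $p_t$.
>    - *Play round, a run held.* Let $q_t$ be $\frac12+\frac{\widehat S}{8\Lambda}$ clipped to $[\frac14,\frac34]$. With probability $q_t$, predict by measuring the held expert and add $y_t\hat y_t/q_t$ to $\widehat S$. Otherwise, predict by measuring an expert drawn from $p_t$ and subtract $y_t\hat y_t/(1-q_t)$ from $\widehat S$.
> 4. For each $j$, read the report on its current run.
>    - If it is at most $-\Lambda$, close the run and multiply $w_j$ by $e^{c^2-c}$.
>    - If it is at least $\Lambda$, or is $\bot$, close the run and multiply $w_j$ by $e^{c^2+c}$.
> 5. If $\sum_jw_j>2$, rescale the weights to sum to one and close all open runs. This completes an *epoch*.
> 6. Release the held run if it has closed. Each expert whose run closed begins a new run at $t+1$.

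**Proof of Theorem 1.** The weights and runs are functions of the record. Write $w_t(j)$ for the weights at the start of round $t$. They sum to at most $2$, so step 2 is well defined, and
$$\sum_jw_t(j)d_t(j)=0,\qquad\sum_jw_t(j)v_t(j)\le2.\tag{1}$$

The record does not depend on the held expert or on the copies measured in play rounds. We may therefore analyze the play rounds conditionally on the entire record, which acts as an oblivious adversary for them. Let $\Gamma$ be the conditional expectation of $\sum q_td_t(j_t)$, summed over the play rounds in which some expert $j_t$ is held.

Given the past, a storage round has expected gain at least $\langle p_t,g_t\rangle-\gamma$. A play round has expected gain $\langle p_t,g_t\rangle$, plus $q_td_t(j_t)$ if an expert is held. Hence, for the best expert $j^\star$,
$$2\,\mathrm{Reg}_T\le\gamma T+\mathbb E\big[D_{[T]}(j^\star)-\Gamma\big].\tag{2}$$
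The bracket is always at most $4T$, so bad records contribute at most $4$. Fix a good record from now on.

Call a run a *crossing* if step 4 closes it on a numerical report, and *flagged* if step 4 closes it on $\bot$. All other runs are *cut*, either by the end of an epoch or by the horizon. Let $Z$ be the total weight of the crossings. By (1) and Lemma 3.2, the flagged runs have total weight at most $2$.

Before the last round of a run, every report on it is a number in $(-\Lambda,\Lambda)$. Since $\alpha/4+2\le c\Lambda$, we get
$$|D_I(j)|\le(1+c)\Lambda\quad\text{for every prefix }I\text{ of a run of }j.\tag{3}$$
A crossing $I$ whose report has sign $\pm$ also satisfies
$$\pm D_I(j)\ge(1-c)\Lambda.\tag{4}$$

The next lemma is the main step. It shows that switches are profitable.

**Lemma 3.3.** *On a good record, $\Gamma\ge\Lambda Z/512-T/(4\Lambda)-2$.*

*Proof.* We first claim that a run of weight $w$ is held with probability exactly $w/2$. Suppose this holds for the runs that began before round $t$. Then no run is held on entering step 2 with probability $1-W_{\rm old}/2$, and multiplying by $w/(2-W_{\rm old})$ gives $w/2$.

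Now condition on holding a given run of expert $j$, of length $n$. Put $e_t=d_t(j)$ in its play rounds and $e_t=0$ in its storage rounds. Let $S_t$ be the partial sums of $e_t$ within the run, and let $S$ be their total. By (3) and Lemma 3.2, $|S_t|\le\Lambda$.

The increments of $\widehat S$ have conditional mean $e_t$ and size at most $4$. Thus $\widehat S-S_t$ is a martingale with increments at most $6$. Clipping requires $|\widehat S|>2\Lambda$, which by Azuma's inequality has probability at most $2e^{-\Lambda^2/(72T)}\le2e^{-r}$ in any given round. As $|\widehat S|\le4T$,
$$\Big|\mathbb Eq_t-\frac12-\frac{S_{t-1}}{8\Lambda}\Big|\le\frac1T.$$
Using $\sum_tS_{t-1}e_t=(S^2-\sum_te_t^2)/2$, we obtain
$$\mathbb E\sum_tq_te_t\ge\frac S2+\frac{S^2-4n}{16\Lambda}-\frac{2n}T.$$

Multiply by $w/2$ and sum over all runs. By (1), $\sum wS=0$. Also $\sum wn\le2T$. Every crossing has $|S|\ge\Lambda/4$, by (4) and Lemma 3.2. These three facts give the lemma. ∎

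We next relate $Z$ to the number $K$ of completed epochs, using the potential $\sum_jw_j$. For a run $I$ of expert $j$, put $x=cD_I(j)/\Lambda$. By (3), $|x|\le c+c^2$. If step 4 closes the run, its exponent $z=c^2\pm c$ satisfies $z\ge x$, by (3) and (4). For a crossing we also have $z\le x+2c^2$.

Since $e^z-1\le z+2c^2$, a run of weight $w$ raises the potential by at most
$$w(x+4c^2)\ \text{ if it is a crossing},\qquad w(x+3c)\ \text{ if flagged},\qquad w(x+2c)\ \text{ if cut}.$$
The last bound holds because a cut run changes no weight before the rescaling.

Within an epoch, $\sum wx=0$ by (1), and the cut runs weigh at most $2$ in total. Each completed epoch raises the potential by more than $1$. Summing over these epochs gives $K\le4c^2Z+6c+4cK$, and so
$$K\le8c^2Z+1.\tag{5}$$

Finally, consider $j^\star$. Its weight starts at $1/N$ and ends at most $2$, and each rescaling divides it by at most $3$. Its exponents $z$ therefore sum to at most $\log(2N)+K\log3$. It also has at most $K+1$ cut runs, each with $x\le2c$. Together with (5), this gives
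$$\frac c\Lambda D_{[T]}(j^\star)\le\log(2N)+2K+1\le\log(2N)+3+16c^2Z.$$

Since $16c=1/512$, the term in $Z$ cancels against Lemma 3.3:
$$D_{[T]}(j^\star)-\Gamma\le\frac\Lambda c\big(\log(2N)+3\big)+\frac T{4\Lambda}+2=O(\alpha\log N).$$
Substituting into (2) proves the theorem. ∎

## 4 Measurements for the vote and the monitor

Section 4.1 deals with the disturbance caused by predicting. Sections 4.2 and 4.3 deal with the incompatibility of the experts.

### 4.1 Unbiased estimates after a vote

**Proof of Lemma 3.1.** Let $B_j=A_j-\bar A$ and $\Delta=(I-M^2)^{1/2}$. Then
$$\sum_jp_jB_j^2\preceq I-\bar A^2\preceq\Delta^2.\tag{6}$$
Define the Hermitian operators
$$Y_j=2\sum_{k\ge0}(-M)^kB_jM^k,\qquad X_j=\sum_\pm|\pm\rangle\langle\pm|\otimes\sqrt{P_\pm}\,Y_j\sqrt{P_\pm}.$$
As $\|M\|\le1-\gamma$, we have $\|X_j\|\le\|Y_j\|\le4/\gamma$. The series satisfies $Y_j+MY_jM=2B_j$, which is equivalent to $\sum_\pm P_\pm Y_jP_\pm=B_j$. This proves the claim about the mean.

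For the second moment, $\operatorname{tr}(\tau X_j^2)=\operatorname{tr}(\rho Q_j)$, where $Q_j=\sum_\pm(Y_jP_\pm)^\dagger P_\pm(Y_jP_\pm)$. Substituting $Y_j=2B_j-MY_jM$ shows that
$$Y_jP_\pm=B_j\pm P_\mp Y_jM.$$
The cross terms in $Q_j$ cancel, and $P_+P_-=\Delta^2/4$. Therefore
$$Q_j=B_j^2+\tfrac14MY_j\Delta^2Y_jM.$$

The row operator $(\Delta(-M)^k)_{k\ge0}$ has norm one, because $\sum_k\Delta M^{2k}\Delta=I$. So for every vector $u$, using (6),
$$\sum_jp_j\|\Delta Y_ju\|^2\le4\sum_k\sum_jp_j\|B_jM^ku\|^2\le4\sum_k\|\Delta M^ku\|^2=4\|u\|^2.$$
It follows that $\sum_jp_jQ_j\preceq\Delta^2+M^2=I$. ∎

### 4.2 Estimating many parameters at once

The next lemma turns separate estimators, which may be incompatible, into a joint one.

**Lemma 4.1.** *Let $\Theta$ be any set. For $\theta\in\Theta$, let $\tau^1_\theta\otimes\dots\otimes\tau^r_\theta$ be a state of $r$ finite-dimensional registers. Let $a_1,\dots,a_N:\Theta\to[-T\varepsilon,T\varepsilon]$. Suppose that for each $i$ and $j$, some measurement of register $i$ estimates $a_j(\theta)$ within $\varepsilon$ with probability at least $1-\delta$, for every $\theta$.*

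*Then one measurement of all the registers estimates every $a_j(\theta)$ within $10r\varepsilon$. Its failure probability is at most $3NT(2^{-r}+8\delta)$, for every $\theta$.*

*Proof.* First let $\theta$ have a finitely supported prior. Measure the registers in order, each with the pretty good measurement for the current posterior. For each $j$, output a median of $a_j$ under the final posterior, rounded toward zero to a multiple of $\varepsilon$.

Fix $a=a_j$. For a distribution $\pi$ and numbers $u\le v$, put
$$s(\pi;u,v)=\min\{\pi(a\le u),\ \pi(a\ge v)\}.$$
We claim that one step, from a posterior $\pi$ to the next posterior $\pi'$, satisfies
$$\mathbb E\,s(\pi';u-4\varepsilon,v+4\varepsilon)\le\tfrac49s(\pi;u,v)+4\delta.\tag{7}$$

By symmetry, assume the minimum is $\pi(a\ge v)$. Let $\phi$ equal $0$ below $v+\varepsilon$, equal $1$ above $v+4\varepsilon$, and be linear in between. Put $f=\phi\circ a$. Applying $\phi$ to the assumed estimate of $a$ estimates $f$ with mean squared error at most $\pi(a\ge v)/9+\delta$.

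On the other hand, a variable that equals $0$ with probability $p$ and $1$ with probability $q$ has variance at least $\min\{p,q\}/2$. Hence $s(\pi';u-4\varepsilon,v+4\varepsilon)\le2\operatorname{Var}_{\pi'}(f)$. Lemma 2.1 now gives (7).

Iterating (7) from $u=v=z$ shows that the final posterior $\pi_r$ satisfies
$$\mathbb E\,s(\pi_r;z-4r\varepsilon,z+4r\varepsilon)\le2^{-r}+8\delta.$$
Suppose the median differs from $a(\theta)$ by more than $(8r+1)\varepsilon$. Then they lie on opposite sides of $(z-4r\varepsilon,z+4r\varepsilon)$ for one of at most $3T$ multiples $z$ of $\varepsilon$. The median's side has posterior mass at least $1/2$. So, given the outcomes, this event has probability at most $s(\pi_r;z-4r\varepsilon,z+4r\varepsilon)$. A union bound over $z$ and $j$ proves the guarantee on average over the prior.

It remains to remove the prior. The output set is finite, so the measurements with that output set form a compact convex set. For each $\theta$, the failure probability is linear in the measurement. The minimax theorem therefore gives one measurement that works for every $\theta$ in any given finite subset of $\Theta$. The measurements that work for a given $\theta$ form a closed set, so by compactness one measurement works for all of $\Theta$. ∎

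### 4.3 A binary-tree monitor

**Proof of Lemma 3.2.** A *block* of level $\ell\in\{0,\dots,L-1\}$ is a dyadic interval of length $2^\ell$ contained in $[T]$. There are at most $2T$ blocks, and every interval is a disjoint union of at most $2L$ of them.

Each storage round receives a uniformly random tag $(\ell,i)$ with $i\in[2r]$. A round therefore gets any given tag with probability $1/m$, where $m=4Lr$. For a block $B$ of level $\ell$, let $B_i$ be its rounds with tag $(\ell,i)$. Their stored states form register $i$ of $B$, which is left untouched until $B$ ends.

Put $\kappa=1/(160r)$ and $b=4/\gamma$. Our choice of $\gamma$ gives $mrb^2=\kappa^2T$, and in particular $mr\le T$.

*The registers are representative.* Call a block $B$ *balanced* if, for all $i$ and $j$,
$$\Big|m\sum_{t\in B_i}d_t(j)-D_B(j)\Big|\le4\sqrt{mrT},\qquad\Big|m\sum_{t\in B_i}v_t(j)-V_B(j)\Big|\le\kappa\big(V_B(j)+T\big).\tag{8}$$
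Both differences are martingales, because $p_t$ is chosen before the coin and tag of round $t$. Their increments are at most $2m$ and $mb^2$, with conditional variances at most $4m$ and $mb^2v_t(j)$, respectively. Apply Lemma 2.2 with
$$x_1=\sqrt{r/(4mT)}\qquad\text{and}\qquad x_2=\kappa/(mb^2).$$
Each inequality in (8) then fails with probability at most $2e^{-r}$.

Similarly, Lemma 2.2 with $x=\sqrt{r/T}$ gives $|S_{[t]}(j)-D_{[t]}(j)/2|\le2\sqrt{rT}$, with the same failure probability for each $t$ and $j$. Subtracting two prefixes gives item 3.

*Measuring a block.* Condition on the record up to the moment when $B$ is measured. The systems in its registers have not influenced this record, so their state is the product of the corresponding $\tau_t$. Announcing $\hat y_t$ only copied a classical part of $\tau_t$, which does not change this.

Let $\Theta$ be the set of all sequences of input states on $B$ that satisfy (8), for the realized weights, advice, labels and tags. The monitor knows this set. If $B$ is balanced, the true sequence belongs to it. (Whenever a parameter set is empty, the monitor reports arbitrarily.)

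For any one expert $j$, measuring the observables $y_tX_{t,j}$ on register $i$ gives independent outcomes $o_t\in[-b,b]$. They have means $d_t(j)$ and second moments $v_t(j)$. The monitor works in two stages.

*Stage one: second moments.* By Lemma 2.2 with $x_2$, and by (8),
$$\Big|m\sum_{t\in B_i}o_t^2-V_B(j)\Big|\le3\kappa\big(V_B(j)+T\big)$$
except with probability $2e^{-r}$. So each register can estimate $a_j=\log(1+V_B(j)/T)$ within $\varepsilon=4\kappa$. Also $0\le a_j\le b^2\le T\varepsilon$.

Apply Lemma 4.1 to the first $r$ registers. It estimates all the $a_j$ within $1/4$. Flag $j$ if its estimate exceeds $1$. When the estimates are accurate, flagged experts have $V_B(j)\ge T$ and unflagged experts have $V_B(j)\le3T$.

*Stage two: means.* Restrict $\Theta$ to the sequences with $V_B(j)\le3T$ for every unflagged $j$. For such $j$, the variance of $m\sum_{B_i}o_t$ is at most $4mT$, by (8). Lemma 2.2 applies with $x_1$, since $2mbx_1=\kappa\le1$. Together with (8), it shows that $m\sum_{B_i}o_t$ is within $\varepsilon=8\sqrt{mrT}$ of $D_B(j)$, except with probability $2e^{-r}$. Also $|D_B(j)|\le2T\le T\varepsilon$.

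Apply Lemma 4.1 to the other $r$ registers. It estimates $D_B(j)$ for all unflagged $j$ within $80r\sqrt{mrT}=\gamma T/8$.

*Reports.* Split $I$ into at most $2L$ blocks. Report $\bot$ if $j$ is flagged in any of them, and otherwise report the sum of their estimates. The error is at most $2L\gamma T/8=\alpha/4$. Since $v_t(j)\ge0$, a flag implies $V_I(j)\ge T$.

The at most $4T$ uses of Lemma 4.1 fail with total probability at most $204NT^22^{-r}$. Balance and item 3 fail with total probability at most $18NT^22^{-r}$. The sum is below $1/T$. ∎

## 5 Lower bounds

Commuting experts recover the classical problem, so the $\Omega(\sqrt{T\log N})$ bound [CFH+97] shows that Theorem 1 is optimal up to logarithmic factors. We now prove two lower bounds that are specific to quantum data.

### 5.1 The realizable setting

In the following construction, the evidence for the perfect expert lies almost entirely in the coherence between two subspaces. Accurate prediction requires telling these subspaces apart, which destroys that coherence.

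**Theorem 2.** *Let $T$ be sufficiently large and $N=T^2$. For every learner, there is a realizable sequence on which it makes $\Omega(T^{1/4})$ mistakes in expectation.*

*Proof.* Notation is local to this proof. Set
$$R=\lfloor T^{1/4}/1000\rfloor,\quad n=2000R,\quad\lambda=8R/T,\quad s^2=n\lambda,\quad a=\sqrt{1-s^2},\quad\kappa=\sqrt{1-\lambda}.$$

*The instance.* The space has basis $e_0,\dots,e_n$. For each round and each expert, independently draw a uniform pair $(i,\sigma)\in[n]\times\{\pm1\}$. The expert's operator is $I-2ww^\dagger$, where $w=ae_0-\sigma se_i$. The labels are independent and equal $-1$ with probability $s^2$.

- In *world $j\in[N]$*, let $w$ be expert $j$'s vector. The state is $ww^\dagger$ for label $-1$, and $(I-ww^\dagger)/n$ for label $+1$. Expert $j$ is perfect.
- In *world $0$*, the state is $e_0e_0^\dagger$ for label $-1$, and $\lambda e_0e_0^\dagger+\frac{1-\lambda}n\sum_{k\ge1}e_ke_k^\dagger$ for label $+1$.

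Stop the game at the learner's $R$th mistake. In world $0$, the vector $e_0$ appears with each label with probability at least $\lambda/2$. So every round played is a mistake with conditional probability at least $\lambda/2$. As $T\lambda/2=4R$, the game stops with probability at least $3/4$.

We will show that the transcripts in worlds $0$ and $j$ are within total variation $1/4$, on average over $j$. Then some realizable sequence forces $R$ mistakes with probability at least $1/2$.

*Overlaps.* By purifying its operations, we may assume that in each round the learner applies operators $K_\pm$ to its memory and the new copy, with $K_+^\dagger K_++K_-^\dagger K_-=I$. They depend on the transcript and the current advice. Put $\Pi=K_-^\dagger K_-$, and write $\|u\|_\Pi^2=\langle u,\Pi u\rangle$.

A *branch* is a sequence of past advice, labels and predictions. For each branch and world $k$, let $\Psi^k$ purify the unnormalized state of the memory. A round maps $\Psi^k$ to $K_\pm(\Psi^k\otimes\psi)$, where $\psi$ purifies the new state. The prediction is classical, so we may use a different purification for each outcome. Stopped branches do not change.

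Let $\sum_{\rm br}$ denote the expectation over advice and labels together with the sum over predictions, so that $\sum_{\rm br}\|\Psi^k\|^2=1$. Define
$$F=\frac1N\sum_{j}\sum_{\rm br}\operatorname{Re}\langle\Psi^0,\Psi^j\rangle.$$
Initially $F=1$. At the end, $F$ is at most the average Bhattacharyya coefficient of the transcripts. Their average total variation is thus at most $\sqrt{2(1-F)}$, and it suffices to show that $F$ drops by at most $1/32$.

*One round.* Fix an unstopped branch and an expert $j$ with current pair $(i,\sigma)$. Label $-1$ multiplies the overlap by $\langle e_0,w\rangle=a\ge1-s^2$. Over the whole game, this lowers $F$ by at most $Ts^4$.

For label $+1$, let $u_i=ae_i+\sigma se_0$, and let $u_k=e_k$ for the other $k\in[n]$. These vectors form an orthonormal basis of $w^\perp$. In world $0$, use the purification $\psi_0$ below. In world $j$, use $\psi$ for the prediction $+1$ and $\psi'$ for the prediction $-1$:
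$$\psi_0=\frac{se_0|0\rangle+\kappa\sum_{k\ge1}e_k|k\rangle}{\sqrt n},\qquad\psi=\frac{\sum_{k\ge1}u_k|k\rangle}{\sqrt n},\qquad\psi'=\psi+\frac{u_i(\sigma|0\rangle-|i\rangle)}{\sqrt n}.$$
Summed over both predictions, the new overlap is
$$\langle\Psi^0,\Psi^j\rangle\langle\psi_0,\psi\rangle+\langle\Psi^0\psi_0,\Pi\,\Psi^j(\psi'-\psi)\rangle.$$
Write $G_{kl}=\langle\Psi^0e_k,G\,\Psi^je_l\rangle$ for an operator $G$. Expanding, the new overlap equals
$$\zeta\langle\Psi^0,\Psi^j\rangle-\lambda(I-\Pi)_{00}-\frac{\kappa a}n\Pi_{ii}+\frac{\sigma s}n\big(a\Pi_{0i}-\kappa\Pi_{i0}\big),\tag{9}$$
where $\zeta=\kappa(1-\frac{1-a}n)+\lambda$. The bounds $1-\frac x2-\frac{x^2}2\le\sqrt{1-x}\le1-\frac x2$ give $|\zeta-1|\le\lambda s^2$. So the factor $\zeta$ lowers $F$ by at most $T\lambda s^2$ in total.

*Charging to mistakes.* Let $\mu^k$ be the probability mass of a mistake on this branch in this round of world $k$, averaged over the current label. Because the game stops, $\sum_t\sum_{\rm br}\mu^k\le R$. We have $\|w-e_0\|^2=\|u_i-e_i\|^2\le2s^2$, and $(1-s^2)\kappa^2\ge1/2$. Hence in every world $k$,
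$$\|\Psi^ke_0\|^2_{I-\Pi}\le\frac{2\mu^k}{s^2}+4s^2\|\Psi^k\|^2,\qquad\frac1n\sum_{l\ge1}\|\Psi^ke_l\|_\Pi^2\le4\mu^k+4\lambda\|\Psi^k\|^2.\tag{10}$$
For $G\succeq0$ we have $|\langle u,Gv\rangle|\le(\|u\|_G^2+\|v\|_G^2)/2$. By the first bound in (10), the second term of (9) therefore costs at most $2R/n+4T\lambda s^2$ in total.

For the last two terms of (9), we average over $j$ before taking absolute values. Let $(i_j,\sigma_j)$ be expert $j$'s current pair, and put
$$\bar\Psi=\frac1N\sum_j\Psi^j,\qquad\Phi_l=\frac1N\sum_{j:\,i_j=l}\Psi^j-\frac{\bar\Psi}n,\qquad\Phi'_l=\frac1N\sum_{j:\,i_j=l}\sigma_j\Psi^j.$$
The average of those two terms has absolute value at most
$$\frac1{n^2}\sum_{l\ge1}\big|\langle\Psi^0e_l,\Pi\,\bar\Psi e_l\rangle\big|+\frac1n\sum_{l\ge1}\|\Psi^0\|\big(\|\Phi_l\|+2\|\Phi_l'\|\big).$$
By the second bound in (10), the first sum costs at most $(4R+4\lambda T)/n=36R/n$ in total.

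The current pairs are independent of each other and of the vectors $\Psi^k$. So $\Phi_l$ and $\Phi'_l$ are sums of independent centered vectors, each with expected squared norm at most $\sum_j\|\Psi^j\|^2/(N^2n)$. By Cauchy–Schwarz, the second sum costs at most $3/\sqrt{Nn}$ per round.

Altogether, $F$ drops by at most
$$Ts^4+5T\lambda s^2+\frac{38R}n+\frac{3T}{\sqrt{Nn}}\le0.0003+0.019+o(1)<\frac1{32}.\qquad∎$$

The same bound holds for a fixed class of measurements, by making the advice a classical part of the state.

### 5.2 Learners with classical memory

A learner has *classical memory* if it keeps only classical data between rounds. It may measure each copy arbitrarily, both before and after seeing the label. The argument follows the usual method for lower bounds against single-copy measurements [CCHL21].

**Theorem 3.** *There is a fixed class of $N$ measurements for which every learner with classical memory has worst-case regret $\Omega(\min\{T,\sqrt{NT}\})$.*

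*Proof.* Let $A_1,\dots,A_N$ be pairwise anticommuting Hermitian unitaries in some dimension $D$. They are traceless, and $(\sum_jx_jA_j)^2=\|x\|^2I$ for real $x$. So every state $\omega$ satisfies $\sum_j\operatorname{tr}(\omega A_j)^2\le1$.

Let $\varepsilon=\frac1{10}\min\{1,\sqrt{N/T}\}$ and draw the labels uniformly. The state is $(I+\varepsilon y_tA_j)/D$ in world $j$, and $I/D$ in world $0$.

Given the history and the label, a round amounts to a single measurement. An outcome with element $G$ has likelihood ratio $1+\varepsilon y_tx_j$ between worlds $j$ and $0$, where $x_j=\operatorname{tr}(GA_j)/\operatorname{tr}G$. In world $0$, each $x_j$ has mean zero, and $\sum_jx_j^2\le1$ always.

Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, the chain rule gives $\frac1N\sum_j\mathrm{KL}(P_0\|P_j)\le\varepsilon^2T/N$. By Pinsker's inequality, the average total variation is at most $1/(10\sqrt2)$.

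Given the history, the prediction has mean $\operatorname{tr}(\rho_tO)$ for some $O$ with $\|O\|\le1$. Its gain in world $j$ is $\varepsilon\beta_j$, where $\beta_j=\operatorname{tr}(OA_j)/D$. Bessel's inequality gives $\sum_j\beta_j^2\le1$. Averaged over $j$, the learner's gain per round is therefore at most
$$\varepsilon\Big(\frac1{\sqrt N}+\frac2{10\sqrt2}\Big)\le0.85\,\varepsilon.$$
Expert $j$ gains $\varepsilon$ per round in world $j$, so the regret is $\Omega(\varepsilon T)$. ∎

## 6 Conclusion

With quantum memory, one copy per round is enough to attain the classical regret rate up to logarithmic factors. The classical mistake bound for a perfect expert, however, fails. Several questions remain. The realizable rate for polynomially many experts lies between $T^{1/4}$ and $\widetilde O(\sqrt T)$, and we have not determined its exponent. We also do not know whether regret $O(\sqrt{T\log N})$ is attainable without the extra logarithms. Finally, our analysis needs an oblivious adversary, and our monitor comes from a minimax argument that gives no efficient circuit.

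## References

- [Aar18] S. Aaronson. Shadow tomography of quantum states. STOC 2018.
- [AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- [ACH+18] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS 2018.
- [AFKT23] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023.
- [AR19] S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
- [BK02] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J. Math. Phys., 2002.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.
- [CCHL21] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
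- [CFH+97] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. J. ACM, 1997.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [FQR24] M. Fanizza, Y. Quek, M. Rosati. Learning quantum processes without input control. PRX Quantum, 2024.
- [GVW10] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.
- [HPS21] M. Heidari, A. Padakandla, W. Szpankowski. A theoretical framework for learning from quantum data. ISIT 2021.
- [JHL26] F. G. Jeronimo, Q. Huang, L. Liu. Preprint on dimension-free shadow tomography from sequential pretty good measurements, 2026. Attribution from memory.
- [LHT22] J. Lumbreras, E. Haapasalo, M. Tomamichel. Multi-armed quantum bandits. Quantum, 2022.
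- [LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. Inf. Comput., 1994.
- [LY26] B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575.
- [MLW25] H. Mishra, L. Lami, M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
- [MT23] P. Mohan, A. Tewari. Quantum learning theory beyond batch binary classification. arXiv:2302.07409.
- [Sub26] A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.

## A Proofs of the background inequalities

**Proof of Lemma 2.1.** Let $\theta'$ be the outcome of the pretty good measurement, and put $F=\sum_\theta\pi_\theta f(\theta)\tau_\theta$. Then $\theta'$ has law $\pi$, and
$$\mathbb E f(\theta)f(\theta')=\|\sigma^{-1/4}F\sigma^{-1/4}\|_2^2.$$

Suppose $\hat f$ comes from a measurement with elements $G_x$, and put $O=\sum_xxG_x$. Then $\sum_xx^2G_x\succeq O^2$, because $\sum_x(x-O)G_x(x-O)\succeq0$. The AM–GM inequality in an eigenbasis of $\sigma$ gives $\operatorname{tr}(\sigma O^2)\ge\|\sigma^{1/4}O\sigma^{1/4}\|_2^2$. Completing the square,
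$$\mathbb E(\hat f-f)^2\ge\mathbb Ef^2-2\operatorname{tr}(FO)+\|\sigma^{1/4}O\sigma^{1/4}\|_2^2\ge\mathbb Ef^2-\|\sigma^{-1/4}F\sigma^{-1/4}\|_2^2.$$
The right side equals $\frac12\mathbb E(f(\theta)-f(\theta'))^2$, which is at least $\frac12\mathbb E\operatorname{Var}_{\pi'}(f)$. ∎

**Proof of Lemma 2.2.** Since $e^u\le1+u+u^2$ for $|u|\le1$, both processes $\exp(\pm x\sum_t\xi_t-x^2\sum_t\sigma_t^2)$ are supermartingales starting at one. Apply Markov's inequality to each. ∎
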